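# Every regular analytic pure-feedback system of order at least five has box constraints whose maximal safe set is differentially transcendental

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation-function and barrier-function designs describe safe states by a formula. This paper shows that an exact formula need not exist, even for a known plant with unlimited input. Consider any real-analytic pure-feedback system of order $n\ge5$ with an equilibrium at the origin and control gains bounded away from zero. Fix arbitrary bounds on $x_2,x_3,x_4$, and leave $x_6,\dots,x_n$ free. We find an open set of constant bounds on $x_1$ and $x_5$ such that, for almost every choice in it, part of the boundary of the maximal safe set is the graph of a differentially transcendental function. No finite formula in logarithms, tangents, powers, Gaussians or other solutions of algebraic differential equations then transforms this set onto $\mathbb R^n$. Auxiliary variables and implicit equations do not suffice to describe its closure either. For the integrator chain, the bounds $|x_1|<5$, $|x_5|<24$ are an explicit example. For all bounds in the open set, the same boundary also prevents fixed-time convergence on the maximal safe set.

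## 1. Introduction

Safety specifications often take the form of bounds on individual states. Barrier Lyapunov designs enforce such bounds under feasibility conditions that must be checked offline [18]. Nonlinear transformation functions were introduced to dispense with these conditions [21]. Guo, Hu, Hao, Čelikovský and Hu [9] proposed the transformation
$$\xi_i=\frac{h_{i1}+h_{i2}}4\,\ln\frac{h_{i1}+x_i}{h_{i2}-x_i},\tag{1}$$
which treats constrained and unconstrained states alike. They combined it with a fixed-time design, in the sense of [14], for pure-feedback systems.

The attraction of (1) is that one formula maps all admissible states onto $\mathbb R^n$. However, the box is usually the wrong domain. A triple integrator with bounded acceleration cannot stop in time if it starts near its position bound and moves outward. The safety claim of [9] therefore needs a restriction on the initial state. The right domain is the **maximal safe set**, which consists of the states that can be regulated without a violation. One would like a better formula that does for this set what (1) does for the box. The same wish underlies the search for nonconservative control barrier functions [2].

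Explicit constructions exist for low-order integrators [6, 10]. At higher orders, time-optimal motions can chatter [20], and topology can obstruct barrier functions [5]. For an integrator chain with two constrained states, the safe set is essentially the body of initial values in the Landau–Kolmogorov problem on the half-line. That problem has explicit solutions for the second and third derivatives. For higher derivatives its extremal splines are obtained by limiting procedures [17]. For the fourth derivative, see Kuptsov's iteration [19] and the associated dual spline [1]. These are the closest antecedents of this paper: the extremal motions and multipliers used below are versions of those splines.

None of these results excludes a formula. Nor would it be enough to prove that the boundary is not algebraic, since the formulas in use contain logarithms, tangents and neural-network basis functions. We prove instead an analogue of Hölder's theorem that the Gamma function satisfies no algebraic differential equation [11]. To our knowledge, no such result was known for a safe set. The contributions are as follows.

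1) A curve that bounds the safe motions of $|y|\le5$, $|y^{(4)}|\le24$ is shown to satisfy no algebraic differential equation (Theorem 3.1).

2) The obstruction is shown to occur in every regular analytic pure-feedback system of order $n\ge5$. It holds for almost all bounds in an open set, with $x_6,\dots,x_n$ unconstrained (Theorem 3.3). For integrator chains, closed descriptions are also excluded under suitable full-state constraints of every order $n\ge5$ (Example 4.2).

3) As a by-product, for all bounds in that open set, every safe controller needs time at least of order $\ln(1/\epsilon)$ from states within $\epsilon$ of this part of the boundary.

Section 2 defines closed forms and states the problem. Section 3 gives the results, Section 4 two examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries

**Definition 2.1.** A real-analytic function on a connected open subset of $\mathbb R^d$ is **differentially algebraic (DA)** if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbb R$. Otherwise it is **differentially transcendental**.

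A DA function of one variable satisfies a nonzero polynomial differential equation. The property can be tested on any open subset. By the chain rule, it is preserved by arithmetic operations, differentiation, composition and the implicit function theorem. Elementary functions, the error function, Bessel functions and elliptic functions are DA; see [16].

**Definition 2.2.** (a) Let $\vartheta$ be a function of one real variable. Call it *special* if there is a closed discrete set $N\subset\mathbb R$ such that, on each component of $\mathbb R\setminus N$, it is either DA or nowhere defined. A **formula** is built from coordinates and real constants by finitely many sums, products and special functions.

(b) A subset of $\mathbb R^n$ is **representable** if it is a countable union of coordinate projections of zero sets of DA functions. Each of these functions may have its own domain and any number of auxiliary variables.

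Division, $\ln$, $\exp$, $\tan$, $|x|^r$ and $\operatorname{sign}$ are special. So formulas include (1), maxima and minima, and finite neural networks with the usual activations. Representable sets include the sets $\{B\ge0\}$ with $B$ a formula. They also include the set of states at which a finite-dimensional program with DA constraints is feasible. Every open set is representable, so this notion is informative for closed sets.

**Lemma 2.3.** *Let the hypersurface $S\subset\mathbb R^n$ be the graph of a differentially transcendental function.*

1. *No nonzero DA function vanishes on an open piece of $S$.*
2. *If $S\subset\overline D$, then any finite family of formulas defined on $D$ is bounded on $D$ near some point of $S$.*
3. *If $S\subset K$ and no point of $S$ is interior to $K$, then $K$ is not representable.*

*Proof.* See Appendix C.

### 2.2. Problem formulation

Consider
$$\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1,\tag{2}$$
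with any locally bounded measurable input $u$. The constraints are
$$-h_{i1}<x_i(t)<h_{i2}\qquad\text{for all }t\ge0,\tag{3}$$
with constants $h_{i1},h_{i2}\in(0,\infty]$. A trajectory that satisfies (3) is called *safe*.

**Assumption 2.4 (regular analytic plant).** Each $f_i$ is real-analytic on $\mathbb R^{i+1}$, $f_i(0)=0$, and $\partial f_i/\partial x_{i+1}\ge\underline g$ for some $\underline g>0$.

Under this assumption, $x\mapsto(y,\dot y,\dots,y^{(n-1)})$ is a triangular analytic diffeomorphism of $\mathbb R^n$. Every smooth function $y(t)$ is the output for some smooth input.

**Definition 2.5.** The **maximal safe set** $\Omega$ consists of the initial states from which some safe trajectory reaches the origin in finite time. An **exact transformation function** is a homeomorphism of $\Omega$ onto $\mathbb R^n$.

We ask whether an exact transformation function can be given by formulas, and whether $\overline\Omega$ is representable. The plant is known and the reference is zero, so the difficulty comes from the constraints alone.

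## 3. Main results

Subsection 3.1 introduces the algebraic map that governs the boundary. Subsection 3.2 states the consequences for system (2).

### 3.1. The bouncing map

Consider motions with $|y|\le5$ and $|y^{(4)}|\le24$. One that touches the upper bound at $t=0$ with $y^{(4)}=24$ has the form
$$p(t)=5-at^2+bt^3+t^4 .$$
After a switch to $y^{(4)}=-24$ at time $\tau$, it continues as $y=p-2(t-\tau)^4$. It touches the lower bound at time $T$ if $\tilde p=-y$ has the critical value $5$ there.

This suggests an algebraic definition. A **marked quartic** is a monic complex quartic together with a critical point at which its value is $5$, taken up to translation of $t$. Placing the marked point at $0$ identifies marked quartics with points $(a,b)\in\mathbb C^2$. Two marked quartics are **neighbours** if they have representatives with
$$p+\tilde p=2(t-\tau)^4$$
for some $\tau$. This relation is symmetric.

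Let the marked points be $0$ and $T$, and put $\sigma=T-\tau$ and $R=p+5$. The neighbours of $(a,b)$ are given by
$$R(T)=2\sigma^4,\qquad R'(T)=8\sigma^3,\tag{4}$$
$$\tilde a=6T^2+3bT-a-12\sigma^2,\qquad \tilde b=8\sigma-4T-b .\tag{5}$$
Equations (4) force $T\ne0$. Forming $3R(T)-TR'(T)$, and then exchanging the two quartics, gives
$$aT^2=30-T^4+8T\sigma^3-6\sigma^4,\qquad \tilde aT^2=30-T^4+8T\tau^3-6\tau^4 .\tag{6}$$

The equations $y(T)=-5$, $y'(T)=0$ have Jacobian $16\sigma^3\tilde a$ with respect to $(\tau,T)$. A neighbour therefore depends analytically on $(a,b)$ wherever $\sigma\tilde a\ne0$. If $v=dp+8(t-\tau)^3d\tau$ is the variation of $y$ at fixed $t$, then
$$v(T)=0,\quad 2\tilde a\,dT=-v'(T),\quad d\tilde a=\tfrac12v''(T)-3\tilde b\,dT,\quad d\tilde b=-\tfrac16v'''(T)+4\,dT.\tag{7}$$

The point $P=(6,0)$ is its own neighbour, with $T=2$ and $\tau=\sigma=1$. It describes the Euler spline
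$$E(t)=5-6t^2+t^4\quad(|t|\le1),\qquad E(t+2)=-E(t).$$
Let $\Pi$ be the branch of the neighbour relation near this solution. By (7),
$$D\Pi(P)=\begin{pmatrix}11&-18\\-20/3&11\end{pmatrix}.$$
The eigenvalues are $\rho=11-2\sqrt{30}$ and $1/\rho\approx21.95$, so $P$ is a saddle. Its local stable manifold is an analytic curve $b=\beta(a)$, with $\beta(6)=0$ and $\beta'(6)=\sqrt{30}/9$.

**Theorem 3.1.** *The function $\beta$ satisfies no equation $Q(a,\beta,\beta',\dots,\beta^{(\ell)})=0$ with $Q$ a nonzero polynomial.*

*Proof.* See Appendix A.

**Remark 3.2.** Classical results of this kind concern functions that linearize a single-valued map of one variable [3, 15]. Here the map is planar and twelve-valued, and the proof exploits the extra branches. An irreducibility argument shows that all twelve would preserve any differential equation for the curve. Their compositions then produce too many solutions. Iterated commutators of germs are a familiar tool in local dynamics [8, 13]. The final contradiction is Hurwitz's argument on power series solutions [12].

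### 3.2. Safe sets and convergence

**Theorem 3.3.** *Let $n\ge5$, let Assumption 2.4 hold, and let $x_6,\dots,x_n$ be unconstrained. Fix any bounds in $(0,\infty]$ for $x_2,x_3,x_4$. There is a nonempty open set $\mathcal U\subset(0,\infty)^4$ of bounds $h=(h_{11},h_{12},h_{51},h_{52})$ with the following properties.*

**(1)** *For every $h\in\mathcal U$, the open box (3) contains a hypersurface*
$$S=\{x:\ (x_1,x_2,x_3)\in V,\ \ x_4=\Gamma(x_1,x_2,x_3),\ \ -h_{51}<x_5<h_{52}\},$$
*with $V$ open and connected and $\Gamma$ analytic, such that $S\subset\overline\Omega$. No safe trajectory starts on $S$ or slightly below it in the $x_4$ direction.*

**(2)** *For Lebesgue-almost every $h\in\mathcal U$, the function $\Gamma$ is differentially transcendental. For these $h$, no exact transformation function is given by formulas, and $\overline\Omega$ is not representable.*

**(3)** *For every $h\in\mathcal U$ there are $c,C>0$ such that, for small $\epsilon>0$, each safe trajectory starting within $\epsilon$ of $S$ has*
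$$|y(t)|\ge\tfrac12\min(h_{11},h_{12})\quad\text{for some }t\ge c\ln(1/\epsilon)-C .$$
*In particular, no safe controller has a bounded settling time on $\Omega$.*

*Proof.* See Appendix B.

**Remark 3.4.** Part (1) excludes all safe trajectories, convergent or not. The theorem therefore also holds if $\Omega$ is replaced by the set of all states that admit a safe trajectory. The set $\mathcal U$ consists of small bounds in the regime $h_{1j}\asymp h_{5j}^5$. The theorem concerns exact descriptions and does not exclude good inner approximations.

## 4. Examples

Both examples use the integrator chain $f_i=x_{i+1}$.

**Example 4.1 (partial state constraints).** Impose only $|x_1|<5$ and $|x_5|<24$. This is exactly the case $\lambda=0$ of Appendix B, so all three conclusions of Theorem 3.3 hold. By rescaling time and amplitude, they hold for *every* pair of finite symmetric bounds on $x_1$ and $x_5$.

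The same proof shows that the convex body
$$\{(y,y',y'',y''')(0):\ |y|\le1,\ |y^{(4)}|\le1\text{ on }[0,\infty)\}$$
has a differentially transcendental boundary piece. So the body of the fourth-order Landau–Kolmogorov problem on the half-line is not representable.

**Example 4.2 (full-state constraints).** Let $n=m+5$ with $m\ge0$. Impose $|x_{m+1}|<5$ and $|x_n|<24$, and bound all other states by a sufficiently large finite constant. Then $\overline\Omega$ is not representable.

To see this, let $\hat Y$ be an extremal of Appendix B with $\lambda=0$. It converges exponentially, with three derivatives, to a translate of $E$. The spline $E$ has bounded antiperiodic primitives of all orders. Hence $\hat Y=\eta^{(m)}$ for a function $\eta$ whose derivatives of orders $0,\dots,m+3$ are bounded, uniformly over the extremals.

Apply the cutoff and smoothing of Step 3 of Appendix B to $\eta$. This shows that the projection of the compact set $\overline\Omega$ onto $(x_{m+1},\dots,x_{m+4})$ contains the surface $\Sigma_0$. By Step 4, the projection contains no point just below $\Sigma_0$. Projections of representable sets are representable, so Lemma 2.3(3) proves the claim.

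## 5. Conclusions

Every regular analytic pure-feedback system of order at least five admits box constraints for which the maximal safe set has a differentially transcendental boundary piece. For such constraints, any closed-form transformation onto $\mathbb R^n$ whose domain lies in that set must omit some of its states. A design with a uniform settling time must omit some as well.

Two questions remain open. One is whether the exceptional null set in Theorem 3.3(2) is empty. The other is whether the theorem holds for every plant of order $n>5$ when all states are constrained.

## Appendix A. Proof of Theorem 3.1

Reversing $t$ maps $(a,b)$ to $(a,-b)$ and exchanges $\Pi$ with $\Pi^{-1}$. The unstable curve of $P$ is therefore the graph $W$ of $\varphi=-\beta$, and we work with $\varphi$.

Put $\Bbbk=\mathbb Q(\sqrt{30})$. The Taylor coefficients of $\Pi$ at $P$ are rational. The invariance equation determines those of $\varphi$ recursively, with nonzero divisors $\rho-\rho^{-j}$. Thus $\varphi\in\Bbbk[[a-6]]$. A real linear relation among series over $\Bbbk$ yields one over $\Bbbk$, so it suffices to exclude equations with coefficients in $\Bbbk$.

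**Step 1: The twelve branches.** By (4), $T$ is a root of
$$G=R'^4-512R^3,$$
which has degree $12$ and leading coefficient $-256$. If $R(T)\ne0$, then $\sigma=4R(T)/R'(T)$. At $P$, with $z=T^2-3$,
$$G=-256\,(z-1)\,q(z),\qquad q(z)=z^5-5z^4-8z^3-8z^2-2z-2 .$$

The extended Eisenstein criterion at $2$ gives $q$ an irreducible factor of degree at least four. None of $\pm1,\pm2$ is a root. So $q$ is irreducible over $\mathbb Q$, and also over $\Bbbk$ because its degree is odd. For a root $z$, the norm of $z+3$ from $\Bbbk(z)$ to $\Bbbk$ is $-q(-3)=500$, which is not a square in $\Bbbk$. Hence $q(T^2-3)$ is irreducible over $\Bbbk$.

Now substitute $b=\varphi(a)$ in $G$. By Hensel's lemma and Gauss's lemma,
$$G=-256\,(T-T_+)(T-T_-)\,G_{10}(T),\tag{8}$$
where $T_\pm\in\Bbbk[[a-6]]$, $T_\pm(6)=\pm2$, and $G_{10}$ is irreducible over $\Bbbk((a-6))$. The roots $T_\pm$ correspond to $\Pi^{\pm1}$.

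**Step 2: Real continuation.** Follow $W$ and the branch $\Pi$ as $a$ decreases. Let $(a_*,6]$ be the largest interval on which $\varphi$, $T=T_+$ and $\tau$ continue analytically with
$$\varphi'<0,\qquad 0<\tau<T,\qquad \tilde a>0 .$$

Use (7) with $da=-1$ and $db=-\varphi'$. Then $dp=c_2t^2+c_3t^3$ with $c_2,c_3>0$. The condition $v(T)=0$ gives $d\tau<0$ and
$$v(t)=\sum_{j=2}^3c_j\Big[t^j-T^j\Big(\frac{t-\tau}{\sigma}\Big)^3\Big].$$
Since $0<\sigma<T$, the numbers $v'(T),v''(T),v'''(T)$ are negative. So $dT>0$ and $d\tilde b>0$. It follows that $\tilde b\ge0$, and then that $d\tilde a<0$.

For $a<6$ we thus have $\tau<1<\sigma$. The function $8Tr^3-6r^4$ increases on $0\le r\le T$, so (6) gives $\tilde a<a$. In particular $a_*\ge0$. Also, $\tilde a>0$ and $\tau\le1$ give $T^4<30+8T$, so $T$ is bounded.

All these quantities therefore have finite limits as $a\downarrow a_*$, with $\tau_*<1<\sigma_*$ and $\tilde a_*<a_*$. Moreover $\tau_*>0$, since otherwise (6) would give $a_*=30/T_*^2+T_*^2>6$.

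The image of our arc under $\Pi$ is an analytic graph with negative slope over $(\tilde a_*,6]$. It agrees with $W$ near $P$, so it continues $\varphi$. Hence $\varphi$ is analytic at $a_*$ and $\varphi'(a_*)<0$. If $\tilde a_*$ were positive, the implicit function theorem would extend the interval. Therefore $\tilde a_*=0$. Write $b_*>0$ for the limit of $\tilde b$.

At this endpoint, the equations $y(T)=-5$, $y'(T)=0$ along $W$ have Jacobian $\pm8\sigma^3v'(T)\ne0$ with respect to $(\tau,a)$. So $a$ and $\tau$ are analytic functions of $T$ near $T_*$. By (7), at $T_*$,
$$\frac{da}{dT}=0,\qquad \frac{d\tilde a}{dT}=-3b_*,\qquad \frac{d\tilde b}{dT}=4 .$$
We obtain three facts.

- **(F1)** $\varphi$ is analytic on $[0,6]$, with $\varphi(0)=b_*$ and $\varphi'(0)=-4/(3b_*)$.
- **(F2)** $T_+$ is not meromorphic at $a_*\in(0,6)$, since it is bounded there and its derivative is unbounded.
- **(F3)** $T_-$ is analytic on $(0,6]$. Indeed $T_-(\tilde a(a))=-T_+(a)$, and $\tilde a$ maps $(a_*,6]$ diffeomorphically onto $(0,6]$.

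**Step 3: Every branch preserves the differential equations of $W$.** Let $\gamma=(a(\zeta),b(\zeta))$ be a holomorphic germ with $a$ nonconstant. Let $I(\gamma)$ be the set of polynomials over $\Bbbk$ that vanish on $a,b,db/da,d^2b/da^2,\dots$. Call $\gamma$ a *conjugate* if $I(\gamma)=I(W)$. This property is unaffected by reparametrization and analytic continuation.

*Claim. If $\gamma$ is a conjugate and $\tilde\gamma$ is obtained from it by (4)–(5) with holomorphic $T(\zeta),\sigma(\zeta)$, then $\tilde\gamma$ is a conjugate.*

Let $\mathcal K=\Bbbk(a,\varphi,\varphi',\dots)\subset\Bbbk((a-6))$, and let $G_\pm$ be the minimal polynomials of $T_\pm$ over $\mathcal K$. Every element of $\mathcal K$ continues meromorphically along $[0,6]$. By (F2) and (F3), neither $T_+$ nor $T_++T_-$ belongs to $\mathcal K$. Therefore $G_+$ has a root other than $T_\pm$. By (8), $G_{10}$ divides $G_+$. So *every* root of $G$ is a root of $G_+$ or of $G_-$.

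Since $I(\gamma)=I(W)$, there is an isomorphism, commuting with $d/da$, from $\mathcal K$ onto the corresponding field of $\gamma$. By the previous paragraph, it extends so as to send $T_+$ or $T_-$ to $T(\zeta)$. The extension still commutes with $d/da$, because derivations extend uniquely to algebraic extensions.

We have $R(T_\pm)\ne0$, so $\sigma$, $\tilde a$ and $\tilde b$ are rational in $a,b,T$. The isomorphism thus sends the coordinates of $\Pi^{\pm1}(W)$ to those of $\tilde\gamma$. In particular $\tilde a(\zeta)$ is nonconstant, and the derivatives $d^j\tilde b/d\tilde a^j$ correspond as well. Since $\Pi^{\pm1}(W)=W$ as germs, the claim follows.

**Step 4: Four regular neighbours of $(0,b_*)$.** Put $r=\sigma/T$. For $a=0$, equations (4) are equivalent to
$$T^4(1-8r^3+6r^4)=30,\qquad 3b=4T(2r^3-1).$$
So the neighbours of $(0,b_*)$ correspond to the roots of
$$\nu(r):=\frac{(2r^3-1)^4}{1-8r^3+6r^4}=\frac{27b_*^4}{2560}.\tag{9}$$
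There are twelve, counted with multiplicity. Differentiation gives
$$\nu'(r)=\frac{24r^3(2r-1)(2r^2-2r-1)(2r^3-1)^3}{(1-8r^3+6r^4)^2}.$$

By symmetry, the endpoint found in Step 2 is such a neighbour, with $r=\tau_*/T_*\in(0,\frac12)$. On this interval $\nu$ decreases from $1$ to $27/32$. The right side of (9) therefore lies strictly between these values.

At the roots $r_\pm=(1\pm\sqrt3)/2$ of $2r^2-2r-1$, one has $\nu=54r_\pm^4$, and $\nu(r_+)>1$. So the only possible multiple root of (9) is $r_-$, which would be double. At least ten roots are simple.

At a simple root, $\sigma\ne0$, and (6) gives
$$\tilde a=2T^2(1-2r)(1+2r-2r^2)\ne0 .$$
These ten neighbours thus depend holomorphically on $(a,b)$. Their switching points are
$$\tau=\frac{3b_*(1-r)}{4(2r^3-1)} .$$
They are nonzero because $\nu(1)=-1$. Each value of $\tau$ arises from at most three values of $r$. We can therefore select four holomorphic branches with distinct nonzero switching points $\tau_1,\dots,\tau_4$.

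**Step 5: Going to a neighbour and returning differently.** Near $(0,b_*)$, translate $t$ so that the inflection point close to the marked point is at $0$. Let $s$ be the marked point. Then
$$p(t)=5+(t-s)^2\big(w(t+2s)+t^2+2st+3s^2\big),$$
$$p'(t)=3w(t^2-s^2)+4(t^3-s^3).$$
Since $a=-3ws-6s^2$ and $b=w+4s$, the pair $(s,w)$ is a coordinate system near $(0,b_*)$. By (F1), $W$ has the form $w=b_*+O(s^2)$.

Take one of the four branches, $\tilde p=2(t-\tau)^4-p$, with $\tau=\tau(s,w)$. Put
$$\hat p=2(t-\tau-\eta)^4-\tilde p=p-8\eta(t-\tau)^3+O(\eta^2).$$
We seek $\eta$ and a marked point $c$ with $\hat p(c)=5$ and $\hat p'(c)=0$. Such a $\hat p$ is a neighbour of $\tilde p$.

Since $\tau\ne0$, the first equation gives $\eta$ as $p(c)-5$ times a holomorphic unit. The second equation is then divisible by $c-s$, and the quotient is
$$3w(c+s)+O(|c|^2+|s|^2)=0 .$$
This has a holomorphic solution $c=-s+O(s^2)$.

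For this solution, $p(c)-5=4ws^3+O(s^4)$. With $\theta=1/\tau(0,w)$, we get
$$\hat p(t)=p(t)+4ws^3(\theta t-1)^3+O(s^4).$$
Comparing the terms of order $s^3$ in $\hat p'(c)=0$ gives
$$c=-s+\Big(2\theta-\frac4{3w}\Big)s^2+O(s^3).$$
The inflection point of $\hat p$ is $t_0=4\theta^2s^3+O(s^4)$. Its new coordinates are $c-t_0$ and $\hat p'''(t_0)/6$. We have thus constructed four biholomorphic germs
$$\iota_i(s,w)=\Big(-s+\big(2\theta_i-\tfrac4{3w}\big)s^2+O(s^3),\ \ w+(16\theta_i^2+4w\theta_i^3)s^3+O(s^4)\Big).\tag{10}$$

Each $\iota_i^{\pm1}$ sends a point to a neighbour of a neighbour. By Step 3, the group that they generate maps conjugates through $(0,b_*)$ to conjugates.

**Step 6: Too many solutions.** Put $\omega=w-b_*$, and give $s$ weight $1$ and $\omega$ weight $2$. Say that a germ has *level* $j\ge1$ and *symbol* $X_1\partial_s+X_2\partial_\omega$ if it equals $(s+X_1,\omega+X_2)$ up to terms of higher weight. Here $X_1$ and $X_2$ are homogeneous of weights $j+1$ and $j+2$. The commutator of germs of levels $i$ and $j$ has level $i+j$. Its symbol is, up to sign, the Lie bracket of their symbols.

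By (10), $\iota_i\circ\iota_1$ has level $1$ and symbol
$$L_i=A_is^2\partial_s+B_is^3\partial_\omega,\qquad A_i=2(\theta_i-\theta_1),\qquad B_i=\phi(\theta_1)-\phi(\theta_i).$$
Here $\theta_i=1/\tau_i$ and $\phi(\theta)=16\theta^2+4b_*\theta^3$. A line meets the graph of a cubic in at most three points. We may therefore number the branches so that $A_2B_3\ne A_3B_2$. Also $A_2\ne0$. Now
$$[L_2,L_3]=3(A_2B_3-A_3B_2)s^4\partial_\omega,\qquad [L_2,s^j\partial_\omega]=jA_2s^{j+1}\partial_\omega .$$

For every $j\ge4$, the group thus contains a germ whose symbol is a nonzero multiple of $s^j\partial_\omega$. Along $W$ we have $\omega=O(s^2)$. The image of $W$ under this germ therefore first differs from $W$ in the term $s^j$. In the coordinates $(a,b)$, these images are conjugates of the form
$$b=\varphi_j(a)=\varphi(a)+e_ja^j+O(a^{j+1}),\qquad e_j\ne0 .$$

Suppose that $I(W)\ne0$. Choose a nonzero $Q\in I(W)$ of least order $\ell$, and then of least degree in the highest derivative. Its partial derivative with respect to that variable does not vanish identically on $\varphi$. The linearization of $Q$ at $\varphi$ is therefore a nonzero operator
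$$\mathcal L=\sum_{i=0}^{\ell} Q_i(a)\,(d/da)^i,$$
with coefficients holomorphic at $a=0$.

Let $m=\min_i(\operatorname{ord}_0Q_i-i)$. Then $\mathcal La^j=\chi(j)a^{j+m}+\cdots$ for a nonzero polynomial $\chi$. Both $\varphi$ and $\varphi_j$ solve $Q=0$, so
$$0=e_j\chi(j)a^{j+m}+O(a^{j+m+1})+O(a^{2j-2\ell}).$$
Hence $\chi(j)=0$ for all large $j$, a contradiction. ∎

## Appendix B. Proof of Theorem 3.3

**Step 1: Scaling.** Write $y^{(4)}=F(y,\dot y,\ddot y,y^{(3)},x_5)$. The function $F$ is analytic, increases with $x_5$, and vanishes at $0$. Let $g_0=\partial F/\partial x_5(0)>0$.

For small $\lambda=(\delta,\lambda_1,\lambda_2,\lambda_3)$ with $\delta>0$, put $H_\pm=5\pm\lambda_1$ and
$$h_{11}=\delta^5H_-,\quad h_{12}=\delta^5H_+,\quad h_{51}=\frac{\delta(24+\lambda_2)}{g_0},\quad h_{52}=\frac{\delta(24+\lambda_3)}{g_0}.$$
The map $\lambda\mapsto h$ is a diffeomorphism onto its image. We take $\mathcal U$ to be the image of the part $\delta>0$ of a small cube about $0$. The cube is shrunk finitely many times below.

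Set $Y(t)=\delta^{-5}y(\delta t)$ and $Z=(Y,Y',Y'',Y''')$. The constraints on $x_1$ and $x_5$ become
$$-H_-<Y<H_+,\qquad F_-(Z,\lambda)<Y^{(4)}<F_+(Z,\lambda),\tag{11}$$
where
$$F_+=\delta^{-1}F(\delta^5Z_1,\delta^4Z_2,\delta^3Z_3,\delta^2Z_4,h_{52}),$$
and $F_-$ has $-h_{51}$ in place of $h_{52}$. Both functions extend analytically to $\lambda=0$, where they equal $\pm24$.

Similarly, put $X_i=\delta^{i-6}x_i$ for $i\le4$. The triangular map $X\mapsto Z$ is analytic in $(X,\delta)$. At $\delta=0$ it is linear and diagonal with positive entries.

We start the scaled clock at $t_0=1/2$. We consider initial values near
$$Z^*=(E,E',E'',E''')(1/2).$$
There is an absolute constant $M$ such that, for small $\lambda$, all such solutions of (11) satisfy $|Z|<M$. Indeed, as long as $|Z|\le M$, we have $|Y|\le6$ and $|Y^{(4)}|\le25$. Taylor's formula then bounds $Z$ during the first unit of time. Polynomial interpolation on $[t-1,t]$ bounds it afterwards. These bounds do not depend on $M$, so we may choose $M$ larger than both.

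It follows that $x_2,x_3,x_4=O(\delta^2)$, so their constraints hold automatically. On the ball $|Z|\le M$, the functions $F_\pm$ have Lipschitz constant $O(|\lambda|)$.

**Step 2: The surface.** At a touch of the upper or lower bound, use the coordinates $(a,b)=\pm(-Y''/2,\,Y'''/6)$, respectively. Follow $Y^{(4)}=F_\pm$, switch once to $F_\mp$, and require a touch of the opposite bound. By the implicit function theorem, this defines two maps near $P$. They are analytic in $(a,b,\lambda)$ and equal $\Pi$ at $\lambda=0$.

Their composition, starting from the lower bound, has a saddle near $P$. The local stable manifold of a saddle in an analytic family of maps is jointly analytic in the point and the parameter [4]. Write it as $b=\beta_\lambda(a)$, so that $\beta_0=\beta$.

From $Z$ near $Z^*$, follow $F_+$ until a time $\tau_0\approx1$. Then follow $F_-$ until a touch of the lower bound at $t_1\approx2$, with coordinates $(a_1,b_1)$. The map
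$$Z\longmapsto(a_1,b_1,\tau_0,t_1)\tag{12}$$
is an analytic local diffeomorphism. Its inverse is given by backward integration and is polynomial when $\lambda=0$. Define
$$\Sigma_\lambda=\{Z:\ b_1=\beta_\lambda(a_1)\}.$$

At $\lambda=0$ and $Z=Z^*$, a variation of $Z_4$ alone gives a multiple of
$$v=(t-\tfrac12)^3-\tfrac{27}8(t-1)^3 .$$
By (7), $(da_1,db_1)=(-45/8,\,7/2)$, which is transverse to the stable curve. So $\Sigma_\lambda$ is a graph over $(Z_1,Z_2,Z_3)$. Equivalently, it is a graph
$$X_4=\Gamma_\lambda(X_1,X_2,X_3)$$
over a fixed small ball. The function $\Gamma_\lambda$ is jointly analytic in $(X,\lambda)$, up to the boundary of that ball. Undoing the scaling defines $\Gamma$ and $S$. The surface lies inside the box because $|E(1/2)|<5$.

Each point of $\Sigma_\lambda$ generates an *extremal* $\hat Y$, with switches and touches at times
$$t_0<\tau_0<t_1<\tau_1<t_2<\cdots .$$
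Its touch coordinates stay close to $P$. Between touches, it is $C^3$-close to the corresponding arc of $E$, hence monotone. It therefore satisfies (11) with weak inequalities.

**Step 3: $S\subset\overline\Omega$.** Let $\Theta$ be smooth, positive and nondecreasing, with $\Theta(r)=e^r$ for $r\le-1$ and $\Theta(r)=1$ for $r\ge1$. Put
$$\chi(t)=1-\Theta(\kappa(t-t_*)),$$
with $\kappa>0$ small and fixed, and $t_*$ large. Each derivative of $\chi$ is $O(\kappa(1-\chi))$.

The function $Y=\chi\hat Y$ vanishes for large $t$. It satisfies
$$|Z-\hat Z|\le C(1-\chi),\qquad Y^{(4)}=\chi\hat Y^{(4)}+O(\kappa(1-\chi)).$$
The functions $F_\pm$ are close to $\pm24$ and have small Lipschitz constants. For small $\kappa$ and $\lambda$, it follows that
$$F_-(Z)+20(1-\chi)\le Y^{(4)}\le F_+(Z)-20(1-\chi).$$
Thus $Y$ satisfies (11) with a uniform margin, and so does a fine mollification of $Y$.

On a short initial interval, we can further alter $Y^{(4)}$ within its admissible range. This lets us prescribe any admissible value of $Y^{(4)}(t_0)$ and any values of $Y^{(5)}(t_0),\dots,Y^{(n-1)}(t_0)$. Integrating backward from the end of that interval changes $Z(t_0)$ by an arbitrarily small amount.

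The result is the output of a safe trajectory that reaches the origin. Letting $t_*\to\infty$ gives $S\subset\overline\Omega$.

**Step 4: A multiplier inequality.** Let $\hat Y$ be an extremal. Let $Y$ be any solution of (11) on $[t_0,\infty)$ that starts near $Z^*$, and put $D=Z-\hat Z$. We prove
$$c\sum_{j\ge1}25^{-j}|D_1(t_j)|\le\pi(t_0)\cdot D(t_0)\tag{13}$$
for a vector $\pi(t_0)$ with $|\pi(t_0)|\le C$ and $\pi_4(t_0)>0$. The constants $c,C>0$ do not depend on $Y$ or $\hat Y$.

Let $\varsigma(t)=\pm$ indicate which of $F_\pm$ drives $\hat Y$. By the mean value formula,
$$D'=A(t)D+(0,0,0,e)^\top,\qquad e=Y^{(4)}-F_\varsigma(Z),\qquad \varsigma e\le0 .$$
Here $A(t)$ is the matrix of the integrator chain plus a measurable last row of size $O(|\lambda|)$.

We construct a solution of $\pi'=-A^\top\pi$ in which $\pi_1$ may jump at the times $t_j$. Put
$$q_j=(-1)^j(\pi_4,-\pi_3,\pi_2/2)(t_j).$$
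Given $q_j$, choose $\pi_1(t_j+)$ so that $\pi_4(\tau_j)=0$. This defines a linear recursion $q_{j+1}=B_jq_j$.

For $\lambda=0$ and $\hat Y=E$, we have $\pi=(-\psi''',\psi'',-\psi',\psi)$ with $\psi$ cubic on each interval. In that case $B_j$ equals
$$B=\begin{pmatrix}7&6&4\\12&11&8\\6&6&5\end{pmatrix}.$$
Its eigenvalues are $\rho$, $1$ and $1/\rho$. An eigenvector for $\rho$ is $q_*=(3,-\sqrt{30},3)$, and the corresponding cubic is
$$\psi_*(t)=(1-t)\big(3-(\sqrt{30}-3)t+(6-\sqrt{30})t^2\big).$$
The quadratic factor has discriminant $6\sqrt{30}-33<0$. So the only real zero of $\psi_*$ is the simple zero at $1$. Also $-\psi_*'''>0$.

In general, all $B_j$ are uniformly close to $B$. Since $1/\rho$ is the dominant eigenvalue of $B^{-1}$, a narrow closed cone about $q_*$ is mapped into itself by every $B_j^{-1}$. By compactness, there is a nonzero solution with all $q_j$ in this cone. It satisfies
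$$\tfrac1{25}\le|q_{j+1}|/|q_j|\le\tfrac1{20}.$$
Normalize it by $|q_1|=\rho|q_*|$. Extend $\pi$ to $[t_0,t_1]$ by choosing $\pi_1(t_1-)$ so that $\pi_4(\tau_0)=0$.

On each interval, after normalization and a time shift, $(-1)^j\pi$ is uniformly close to
$$(-\psi_*''',\psi_*'',-\psi_*',\psi_*).$$
By the adjoint equation, $(-1)^j\pi_4'$ is likewise close to $\psi_*'$. Hence $\pi_4$ changes sign exactly at the points $\tau_j$. This gives $\varsigma\pi_4\ge0$ and $\pi_4(t_0)>0$.

Moreover, $(-1)^j\pi_1>0$ on $(t_j,t_{j+1})$. The jump of $\pi_1$ at $t_j$ is therefore $(-1)^j\mu_j$, with $\mu_j\ge c\,25^{-j}$.

Since $D$ is bounded and $\pi$ decays exponentially, integration of $(\pi\cdot D)'=\pi_4e$ gives
$$-\pi(t_0)\cdot D(t_0)=\int_{t_0}^\infty\pi_4e\,dt+\sum_{j\ge1}(-1)^j\mu_jD_1(t_j).$$
The integral is nonpositive. Also $(-1)^jD_1(t_j)<0$, because $\hat Y$ touches a bound that $Y$ respects strictly. This proves (13), with a strictly positive left side.

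**Step 5: Parts (1) and (3).** Suppose that a safe trajectory starts on or just below $S$. Compare it with the extremal that has the same initial $(Z_1,Z_2,Z_3)$. Then $D(t_0)=(0,0,0,d)$ with $d\le0$, which contradicts (13). Together with Step 3, this proves (1).

If a safe trajectory starts within $\epsilon$ of $S$, then (13) gives
$$|D_1(t_j)|\le C\epsilon\,25^j .$$
So $|Y(t_j)|\ge4$ for all $1\le j\le\log_{25}(1/\epsilon)-C'$. Consecutive touches are close to two units of scaled time apart. This proves the estimate in (3). The last assertion of (3) follows because $S\subset\overline\Omega$.

**Step 6: Part (2).** Suppose that $\Gamma_0$ were DA. Then $\Sigma_0$ would be the regular zero set of a DA function. Compose that function with the polynomial inverse of (12), and fix $\tau_0=1$ and $t_1=2$. The result is a DA function of $(a,b)$ whose regular zero set is $b=\beta(a)$. So $\beta$ would be DA, contradicting Theorem 3.1.

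Consequently, some infinite sequence of partial derivatives of $\Gamma_0$ is algebraically independent. Enumerate the monomials in the same derivatives of $\Gamma_\lambda$ as $M_1^\lambda,M_2^\lambda,\dots$. At $\lambda=0$ they are linearly independent. For each $N$, we can therefore choose points $X^{(1)},\dots,X^{(N)}$ such that the analytic function
$$\lambda\longmapsto\det\big(M_i^\lambda(X^{(j)})\big)_{i,j\le N}$$
is nonzero at $\lambda=0$.

The zero sets of these countably many functions have measure zero. Outside their union, the chosen derivatives of $\Gamma_\lambda$ remain algebraically independent. Thus $\Gamma$ is differentially transcendental for almost every $h\in\mathcal U$.

By part (1), $S\subset\overline\Omega\setminus\Omega$. A homeomorphism $\Omega\to\mathbb R^n$ is therefore unbounded near every point of $S$. By Lemma 2.3(2), it is not given by formulas. Part (1) also shows that no point of $S$ is interior to $\overline\Omega$. By Lemma 2.3(3), $\overline\Omega$ is not representable. ∎

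## Appendix C. Proof of Lemma 2.3

Write $S$ as the graph $x_n=\Gamma(x_1,\dots,x_{n-1})$.

(1) Suppose that a nonzero DA function $F$ vanishes on an open connected piece of $S$. Let $j\ge1$ be least such that $\partial_n^jF$ does not vanish identically on that piece. Apply the implicit function theorem to $\partial_n^{j-1}F$. It shows that $\Gamma$ is DA, a contradiction.

(2) We prove the following by induction on the formula. Every ball centred on $S$ contains a smaller such ball on which some DA function agrees with the formula at all points of $D$.

Coordinates, constants, sums and products are immediate. Consider $\vartheta(F)$, where $F$ is already DA on a ball. If $F$ is constant, there is nothing to prove. Otherwise, by (1), $F$ is nonconstant on every open piece of $S$ in the ball. It therefore takes a value outside the exceptional set $N$ of $\vartheta$ at some point of $S$.

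A small ball about that point is mapped into one component of $\mathbb R\setminus N$. The ball meets $D$, so $\vartheta$ is defined and DA on that component. This completes the induction. Treating the finitely many formulas in turn, and shrinking once more, gives boundedness.

(3) Let $F$ and the components of a map $\phi$ be DA on a connected open subset of $\mathbb R^d$. We show by induction on $d$ that $\phi(F^{-1}(0))$ is a countable union of images of DA maps of constant rank. The case $d=0$ is trivial.

If $F\not\equiv0$, each zero of $F$ is a regular zero of $F$ or of one of its partial derivatives. These regular zeros are covered by countably many DA charts of dimension $d-1$. The induction hypothesis applies in each chart.

If $F\equiv0$ and $\phi$ is nonconstant, choose a minor of $D\phi$ of the largest size that is not identically zero. The rank is constant where this minor is nonzero. Its zero set falls under the previous case.

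Now suppose that $K$ is representable. It is then a countable union of images of DA maps of constant rank. Images of rank $n$ are open subsets of $K$, so they miss $S$. By the rank theorem, an image of lower rank is covered by countably many zero sets of nonzero DA functions. By (1), each of these meets $S$ in a set of surface measure zero. They cannot cover $S$, a contradiction. ∎
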